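\documentclass[review,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{Decomposing pooled learning in maintenance operations without dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ deteriorating systems that pool their data to learn a common Poisson rate. Drent, Drent and van Houtum proved by backward induction that the optimal cost of maintaining them is the sum of the optimal costs of $N$ two-dimensional Markov decision processes (MDPs). We prove this theorem directly from the definition of optimal cost, with no Bellman equation, no backward induction and no optimal policy. The proof rests on one observation: the operator of a single system can simulate all the others by splitting their total deterioration at random. The same argument gives the decomposition for spare parts inventories.
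\end{abstract}

\begin{keyword}
condition-based maintenance \sep data pooling \sep decomposition \sep simulation \sep spare parts
\end{keyword}

\end{frontmatter}

\section{Introduction}

When a new type of machine enters service, little is known about how fast its components wear. A provider who maintains several such machines can learn this sooner by combining their measurements. The price is a larger decision problem, because what is observed on one machine now bears on the replacement decisions for all of them.

Drent, Drent and van Houtum \cite{drent} model this situation for $N$ systems as a Markov decision process (MDP) with an $(N+1)$-dimensional state. Their main result, Theorem~1 of \cite{drent}, writes its optimal cost as a sum of $N$ optimal costs of two-dimensional MDPs. Their structural and numerical results build on this identity. To prove it, they invoke the principle of optimality for the large MDP and for the small ones, and check that each step of the Bellman recursion preserves additivity.

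Additive value functions are familiar in stochastic control. The closest general result that we know is that of Barty et al.\ \cite[Appendix~B, Lemma~1]{barty}. They show by induction that the value function is additive for units with local and common noise, and that only the joint law of each local noise with the common noise matters. Adelman and Mersereau \cite[Proposition~1]{adelman} decompose the Lagrangian relaxation of a weakly coupled MDP by substituting an additive function into the Bellman equation, and Brown and Zhang \cite{brown} study such relaxations with a shared signal. More recently, Zhang \cite[Theorem~5.3]{zhang} treats fixed policies for parallel MDPs by combining preservation of additivity with a contraction argument. The proofs in \cite{adelman,barty,drent,zhang} all compute with the Bellman operator.

We compare policies instead, using a device that is classical in statistics. Someone who sees only a sufficient statistic can generate artificial data with the distribution of the full sample, and can therefore imitate any decision rule. This argument goes back to Halmos and Savage \cite{halmos}. Bahadur \cite{bahadur} extended it to sequential experiments, and it underlies Blackwell's comparison of experiments \cite{blackwell53}. Related ideas are Blackwell's principle of irrelevant information \cite{blackwell64}, and direct sum arguments in complexity theory that solve one instance by surrounding it with simulated ones (e.g., \cite{barak}). We claim only the application of the device to the theorem of \cite{drent}, and we use no result from these papers.

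This note makes two contributions:
\begin{enumerate}
\item We prove Theorem~1 of \cite{drent} in full, for all epochs and states and for heterogeneous costs and thresholds, without dynamic programming. The original proof is already short. Ours is simpler in that it needs less theory and no calculation with value functions.
\item We show that the same proof covers the spare parts model of \cite{drent}, dependent increments, and probabilistic service constraints on individual systems.
\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:mdp} defines the MDPs and proves the decomposition. Section~\ref{sec:spare} treats spare parts, and Section~\ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}

We use the model of \cite{drent}. The systems $i\in\mathcal N=\{1,\ldots,N\}$, $N\geq1$, are inspected at epochs $0,1,\ldots,T$. System $i$ has a deterioration level $x_i\in\N_0=\{0,1,\ldots\}$ and a failure threshold $\xi_i\in\{1,2,\ldots\}$. At each epoch before $T$, its component is either kept ($a_i=0$) or replaced ($a_i=1$). If $x_i<\xi_i$, keeping is free and replacing costs $c_p^i>0$. If $x_i\geq\xi_i$, replacing is compulsory and costs $c_u^i>c_p^i$. At epoch $T$ the system is charged $c_u^i$ if $x_i\geq\xi_i$, and nothing otherwise.

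The pooled data are summarized by $k\in\N_0$, the total deterioration observed so far on all systems. The unknown deterioration rate has a Gamma prior with shape $\alpha_0>0$ and rate $\beta_0>0$. At epoch $t$, given the past, the next increments $\bm Z=(Z_1,\ldots,Z_N)$ are taken in \cite{drent} to be independent $NB(r,p)$ variables, where
\begin{equation}\label{eq:parameters}
r=\alpha_0+k,\qquad p=\frac{\beta_0+Nt}{\beta_0+Nt+1}.
\end{equation}
Here $NB(r,p)$ is the Negative Binomial distribution with generating function $u\mapsto\big(p/(1-(1-p)u)\big)^r$, so $NB(0,p)$ is the point mass at zero.

System $i$ is affected by $\bm Z$ only through its own increment and the total of the others,
\[
\phi_i(\bm Z)\triangleq\Big(Z_i,\ \sum_{j\neq i}Z_j\Big).
\]
These two coordinates are independent, and generating functions of independent summands multiply. Hence, for every $t$ and $k$,
\begin{equation}\label{eq:pair}
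\phi_i(\bm Z)\stackrel{d}{=}(Z,K),\qquad\text{where $Z\sim NB(r,p)$ and $K\sim NB\big((N-1)r,p\big)$ are independent.}
\end{equation}

\section{Markov decision process formulation}\label{sec:mdp}

The \emph{original MDP} has state $(\bm x,k)\in\mathcal S\triangleq\N_0^{N+1}$. An action is chosen for each system, and the costs of all systems are added. The input $\bm Z$ of the period is then observed, and the state moves by
\[
x_i\mapsto(1-a_i)x_i+Z_i\quad(i\in\mathcal N),\qquad k\mapsto k+\sum_{j\in\mathcal N}Z_j.
\]
The \emph{alternative MDP} of system $i$ has state $(x_i,k)$, and only the actions and costs of that system. Its input is the pair $(Z,K)$ of \eqref{eq:pair}, and its state moves by
\[
x_i\mapsto(1-a_i)x_i+Z,\qquad k\mapsto k+Z+K.
\]
Thus $(x_i,k)$ moves in the same way in both MDPs whenever $(Z,K)=\phi_i(\bm Z)$. In both, the parameters \eqref{eq:parameters} are evaluated at the current epoch and the current value of $k$.

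For a given starting epoch and state, a \emph{policy} selects feasible actions on the basis of the inputs observed so far. This is the usual notion of a history-dependent policy, since the inputs can be read off from the states and actions. A policy may also use random numbers that are independent of the inputs. This does not change the infimum of the expected cost: fixing the random numbers gives a deterministic policy, and the expected cost is an average over these.

As in \cite{drent}, $V_t^N(\bm x,k)$ and $\tilde V_t^{N,i}(x_i,k)$ are the optimal expected total costs of the two MDPs over epochs $t,\ldots,T$, that is, the infima over all policies from the indicated state. We can now state and prove the decomposition.

\begin{theorem}[Drent, Drent and van Houtum \cite{drent}]\label{thm:main}
For all $t\in\{0,1,\ldots,T\}$ and $(\bm x,k)\in\mathcal S$,
\[
V_t^N(\bm x,k)=\sum_{i\in\mathcal N}\tilde V_t^{N,i}(x_i,k).
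\]
\end{theorem}

\begin{proof}
$(\leq)$ Take any policy for each alternative MDP. Run these $N$ policies side by side in the original MDP, passing the input $\phi_i(\bm Z)$ to the $i$th. By \eqref{eq:pair}, each has the same expected cost as in its own MDP. Now take the infimum over each policy.

$(\geq)$ Take any policy $\pi$ for the original MDP and any $i\in\mathcal N$. Control the alternative MDP of system $i$ by simulating $\pi$ from $(\bm x,k)$ and copying its actions on system $i$. After each period, use a fresh random number to draw the simulated input from the distribution of $\bm Z$ conditional on $\phi_i(\bm Z)$ being the pair just observed. The simulated values of $x_i$ and $k$ then equal the real ones. By \eqref{eq:pair}, whatever the past, the simulated input equals $\bm z$ with probability
\[
\P\big[(Z,K)=\phi_i(\bm z)\big]\cdot\P\big[\bm Z=\bm z\mid\phi_i(\bm Z)=\phi_i(\bm z)\big]=\P[\bm Z=\bm z].
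\]
So the simulation is distributed as the original MDP under $\pi$. The expected cost of system $i$ under $\pi$ is therefore that of a policy for its alternative MDP, and hence at least $\tilde V_t^{N,i}(x_i,k)$. Now sum over $i$ and take the infimum over $\pi$.
\end{proof}

In words, the way in which $K$ is divided among the other systems is worthless to the operator of system $i$, who could have drawn that division by lot.

The proof shares with that of \cite{drent} the additivity of costs and the identity \eqref{eq:pair}, which is where the distribution of $K$ in the statement comes from. One draw from a discrete conditional distribution replaces the two Bellman equations and the induction that compares them. The values at epoch $t$ are never related to those at epoch $t+1$, and no infimum has to be attained. The Bellman equations remain the way to compute the values. For readers who prefer to define the value functions by those equations, \ref{app:bellman} recalls why the two definitions agree.

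The following remarks record what else the proof gives.

\begin{remark}\label{rem:general}
We used only two features of the model.
\begin{enumerate}
\item[(i)] The input $\bm Z$ is discrete, its distribution depends on the past only through $(t,k)$, and the next value $k'$ of $k$ is a function of $(t,k,\bm Z)$.
\item[(ii)] Actions are chosen separately for the systems, and their non-negative costs are added. The action set of system $i$ is determined by $(t,x_i,k)$, its cost by $(t,x_i,k,a_i)$, and its next level by $(t,x_i,k,a_i,Z_i)$.
\end{enumerate}
In any such model, put $\phi_i(\bm Z)=(Z_i,k')$ and give the alternative MDP an input with this distribution. The analogue of \eqref{eq:pair} then holds by definition, and the proof is unchanged. Remark~1 of \cite{drent} asks for a linear sufficient statistic and for closure under convolution. These conditions make the distribution of the input explicit, but additivity does not depend on them.
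\end{remark}

\begin{remark}
The independence of $Z_1,\ldots,Z_N$ is part of the MDP formulated in \cite{drent}, and Theorem~\ref{thm:main} concerns that MDP. Under the exact joint posterior predictive distribution, the increments share the unknown rate $\Lambda$, which is Gamma distributed with shape $r$ and rate $\beta_0+Nt$. Distinct increments then have covariance $\operatorname{Var}\Lambda>0$. By Remark~\ref{rem:general}, the decomposition also holds for that model, provided $Z$ and $K$ are taken to be conditionally independent Poisson variables with means $\Lambda$ and $(N-1)\Lambda$ given $\Lambda$.
\end{remark}

\begin{remark}
Both constructions in the proof preserve the distribution of the whole trajectory of $(x_i,k,a_i)$. The theorem therefore remains true if each system has its own constraint on this distribution, such as a bound on the probability of more than two failures during its lifespan. The infima are then taken over the randomized policies that meet the constraints, with $\inf\emptyset=\infty$. The induction does not apply directly here, because the constrained values need not satisfy the Bellman equations.
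\end{remark}

\section{An application to spare parts warehouses}\label{sec:spare}

In the second model of \cite{drent}, $x_i\in\Z$ is the net inventory of warehouse $i$, $Z_i$ is its demand, and $k$ is the total demand observed so far. The inputs are distributed as in Section~\ref{sec:model}. At each epoch before $T$, warehouse $i$ raises its net inventory to an integer $a_i\geq x_i$ and is charged
\[
c_v^i(a_i-x_i)+c_h^i\,\E\big[(a_i-Z_i)^+\big]+c_b^i\,\E\big[(Z_i-a_i)^+\big],
\]
where $c_v^i,c_h^i,c_b^i\geq0$ are the unit transportation, holding and backorder costs. Its next net inventory is $a_i-Z_i$ in the original MDP and $a_i-Z$ in the alternative MDP. The variable $k$ moves as before, and there is no terminal cost. Let $V_t^N$ and $\tilde V_t^{N,i}$ now denote the optimal costs of these MDPs. The next result is Theorem~2 of \cite{drent}.

\begin{theorem}\label{thm:spare}
For all $t\in\{0,1,\ldots,T\}$ and $(\bm x,k)\in\Z^N\times\N_0$,
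\[
V_t^N(\bm x,k)=\sum_{i\in\mathcal N}\tilde V_t^{N,i}(x_i,k).
\]
\end{theorem}

\begin{proof}
The cost of warehouse $i$ is a non-negative function of $(t,x_i,k,a_i)$, and its action set depends only on $x_i$. Moreover, $(x_i,k)$ moves in the same way in both MDPs whenever $(Z,K)=\phi_i(\bm Z)$. The proof of Theorem~\ref{thm:main} therefore applies as written.
\end{proof}

The infinite action sets and unbounded costs need no extra care, since the proof selects no minimizer and only adds non-negative expectations.

\section{Conclusion}\label{sec:conclusion}

We have derived the decomposition theorem of \cite{drent} from two operations on policies. Policies for single systems can be run side by side, and a policy for all systems can be simulated at any one of them. Neither operation involves dynamic programming.

The argument also shows where decomposition can fail. A shared repair capacity prevents running the policies side by side, although the simulation still gives the lower bound. If replacements affect what is learned, as with censored lifetimes, then the simulation breaks down as well. It would be interesting to bound the error of the decomposition in that case.

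\begin{thebibliography}{10}

\bibitem{adelman}
D.~Adelman and A.~J. Mersereau.
Relaxations of weakly coupled stochastic dynamic programs.
\emph{Operations Research}, 56(3):712--727, 2008.

\bibitem{bahadur}
R.~R. Bahadur.
Sufficiency and statistical decision functions.
\emph{Annals of Mathematical Statistics}, 25(3):423--462, 1954.

\bibitem{barak}
B.~Barak, M.~Braverman, X.~Chen, and A.~Rao.
How to compress interactive communication.
\emph{SIAM Journal on Computing}, 42(3):1327--1363, 2013.

\bibitem{barty}
K.~Barty, P.~Carpentier, G.~Cohen, and P.~Girardeau.
Price decomposition in large-scale stochastic optimal control.
arXiv:1012.2092, 2010.

\bibitem{blackwell53}
D.~Blackwell.
Equivalent comparisons of experiments.
\emph{Annals of Mathematical Statistics}, 24(2):265--272, 1953.

\bibitem{blackwell64}
D.~Blackwell.
Memoryless strategies in finite-stage dynamic programming.
\emph{Annals of Mathematical Statistics}, 35(2):863--865, 1964.

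\bibitem{brown}
D.~B. Brown and J.~Zhang.
Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality.
\emph{Operations Research}, 70(5):3015--3033, 2022.

\bibitem{drent}
C.~Drent, M.~Drent, and G.-J. van Houtum.
Optimal data pooling for shared learning in maintenance operations.
\emph{Operations Research Letters}, 52:107056, 2024. Numbering follows arXiv:2308.12670.

\bibitem{halmos}
P.~R. Halmos and L.~J. Savage.
Application of the Radon--Nikodym theorem to the theory of sufficient statistics.
\emph{Annals of Mathematical Statistics}, 20(2):225--241, 1949.

\bibitem{zhang}
Z.~Zhang.
A contractive feedback semantics for reinforcement learning.
arXiv:2605.24759, 2026.

\end{thebibliography}

\appendix

\section{The optimality equations}\label{app:bellman}

This appendix is not used in the proofs above. It gives the standard argument for the principle of optimality, which \cite{drent} invokes to pass from optimal costs to Bellman equations.

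Consider any of the MDPs in this note, and write $W_t(y)$ for its optimal cost from state $y$ at epoch $t$. Let $C_t(y,a)$ be the direct cost of action $a$, and let $Y$ be the resulting next state. For $t<T$, a deterministic policy consists of a first action $a$ and, for each of the countably many values of $Y$, a deterministic policy from epoch $t+1$. Each continuation costs at least $W_{t+1}(Y)$ in expectation. The continuations are chosen separately, so for any $\varepsilon>0$ all of them can be taken within $\varepsilon$ of this bound. Hence
\[
W_t(y)=\inf_{a}\Big\{C_t(y,a)+\E\big[W_{t+1}(Y)\mid y,a\big]\Big\},
\]
and $W_T$ is the terminal cost. These equations determine $W$ uniquely. For the MDPs of Section~\ref{sec:mdp}, they are Equations~(4) and~(6) of \cite{drent}.

\end{document}
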